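# Sharp sample complexity for multidimensional scaling and its out-of-sample extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling (MDS) gives each of $n$ sampled objects its own position in $\mathbb R^k$, chosen to minimize the stress, a loss over pairs. We determine how much this overfits, and how many objects are needed to learn an embedding of the whole population. For every bounded dissimilarity, any configuration of the sample extends to a rule for new objects whose expected stress exceeds the expected training stress by $O(\sqrt{k/n})$. We assume no smoothness, positivity or intrinsic dimension, and we compete with all measurable embeddings. We prove matching lower bounds, for every learning method and for the bias of the optimal training stress, once $n$ exceeds a fixed power of $k$. The upper bound also covers several neighbor embedding and contrastive losses.

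## 1. Introduction

Embedding methods are standard tools for visualization, representation learning and network analysis. Many of them start from dissimilarities $\delta(X_i,X_j)$ between sampled objects and look for points $z_1,\dots,z_n\in\mathbb R^k$ that reproduce them. The usual criterion is Kruskal's raw stress [Kru64], the average of $(\|z_i-z_j\|-\delta(X_i,X_j))^2$.

Such a method fits $nk$ parameters to $n$ observations, and its output is not defined on unseen objects. This raises two questions. Does a small training stress imply that the population has a good embedding? If so, can that embedding be learned? For spectral methods, these questions are studied through the convergence of kernel matrices to integral operators [KG00] and the Nyström formula [Ben03]. Stress minimization is not an eigenvalue problem. Its consistency was established recently [TP24], but to our knowledge neither its rate of convergence nor its sample complexity was known.

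We show that the answer to both questions is governed by $\sqrt{k/n}$, with no logarithmic factor. Thus $\Theta(k/\varepsilon^2)$ objects are necessary and sufficient to learn an embedding with excess stress $\varepsilon$, whenever $\varepsilon\le(2k)^{-C}$. The upper bound comes from an explicit procedure that replaces the training objects by fresh ones, one at a time. The lower bound hides codewords in a nearly constant dissimilarity.

### Overview

Section 2 gives the setting and earlier work. Section 3 states the results and the propositions behind them. Section 4 compares rates, and Section 5 gives examples. The proofs are in the Appendix.

### Notation

The letters $c,C$ denote positive universal constants that may change from line to line. We write $B$ and $\mathbb S$ for the unit ball and sphere of $\mathbb R^k$, $\sigma$ for the uniform law on $\mathbb S$, and $[u]$ for the Dirac mass at $u$. A prime usually denotes an independent copy.

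## 2. Preliminaries

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. from a probability space $(\Omega,\mu)$. Let $\mathcal Z\subset\mathbb R^k$ be the set of positions. A *loss* is a symmetric function $\ell(u,u')$ of two placed objects $u=(x,z)$ and $u'=(x',z')$. We extend it bilinearly to signed measures.

A *rule* $f$ is a Markov kernel from $\Omega$ to $\mathcal Z$, that is, a possibly randomized embedding. The population and training losses are
$$L(f)=\ell(\mu\otimes f,\mu\otimes f),\qquad L_n(z)=\frac1{n(n-1)}\sum_{i\ne j}\ell\big((X_i,z_i),(X_j,z_j)\big).$$
Their infima over all rules and all configurations are $L^*$ and $L_n^*$.

A *dissimilarity* is a symmetric measurable function $\delta:\Omega^2\to[0,1]$ that vanishes on the diagonal. The *stress* is the loss $(\|z-z'\|-\delta(x,x'))^2$ with $\mathcal Z=\mathbb R^k$. Lemma 9 shows that restricting positions to $B$ changes neither infimum. It also shows that, on a standard Borel space, $L^*$ is the infimum over deterministic maps.

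We use Schoenberg's theorem [Sch38]: there is a map $\beta$ from $\mathbb R^k$ to a Hilbert space with $\beta(0)=0$ and
$$\|\beta(z)-\beta(z')\|^2=\|z-z'\|.\tag{1}$$
Moreover, $\int\beta\,d\rho\neq0$ for every nonzero compactly supported signed measure $\rho$ of total mass zero [SR13].

### 2.1 Related work

Trosset and Priebe [TP24] formulated the population stress problem and proved consistency results without rates. Randomized rules are the probabilistic embeddings of Murray and Pickarski [MP24].

When $\mathcal Z$ is finite, comparing $L_n^*$ with $L^*$ is the subsampling problem for dense constraint satisfaction [AFKK03]. For constant-size alphabets, the optimal $O(\varepsilon^{-2})$ sample bound was obtained in 2026 [BK26, BW26]; see also [He26]. We claim nothing new about that value problem. Here the positions form a continuum, and the object of interest is the exact dependence on its dimension.

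Greedy placement analyzed with a martingale is due to Mathieu and Schudy [MS08]. Demaine et al. [DHK21] used greedy constraint satisfaction in an approximation scheme for MDS. Our comparison step is the Gaussian vector contraction argument of [BM02, Mau16]. The lower bound draws on two earlier ideas: constant dissimilarities produce spherical configurations [BLRS94], and error-correcting codes force dimension dependence in uniform convergence [Fel16].

## 3. Main results

The upper bound needs the following structure.

**Hypothesis H.** The set $\mathcal Z\subset B$ is compact, and
$$\ell(u,u')=\sum_{j\ge1}A_j(x,x')\,\langle\psi_j(z),\psi_j(z')\rangle .$$
Here the $A_j$ are symmetric and measurable, with $\Lambda:=\sum_j\sup|A_j|<\infty$. The $\psi_j$ take values in Hilbert spaces and satisfy $\|\psi_j\|\le1$ and $\|\psi_j(z)-\psi_j(z')\|^2\le\|z-z'\|$.

The kernels $A_j$ may be indefinite and discontinuous. The stress on $B$ satisfies H with $\Lambda\le25$ (Section 5).

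**The extension.** Given a training configuration $z$, put $P_0=\frac1n\sum_i[(X_i,z_i)]$. Draw fresh objects $Y_1,\dots,Y_n$ from $\mu$. For $t=1,\dots,n$, set
$$f_t(x)\in\operatorname*{argmin}_{w\in\mathcal Z}\ell\big([(x,w)],P_{t-1}\big),\qquad V_t=(Y_t,f_t(Y_t)),\qquad P_t=\Big(1-\frac tn\Big)P_0+\frac1n\sum_{s\le t}[V_s].$$
The minimizers can be chosen measurably, because $\mathcal Z$ is compact and the objective is continuous in $w$. The rule $\hat f$ places an object $x$ at $f_t(x)$, where $t$ is drawn uniformly and independently for each object.

**Theorem 1.** *Assume H, and let $z\in\mathcal Z^n$ be any measurable function of $X_1,\dots,X_n$. Then*
$$\mathbb E L(\hat f)\le\mathbb E L_n(z)+C\Lambda\sqrt{k/n}.$$
*If $z$ minimizes $L_n$, then $\mathbb EL(\hat f)-L^*\le C\Lambda\sqrt{k/n}$. Moreover, $0\le L^*-\mathbb EL_n^*\le C\Lambda\sqrt{k/n}$, and with probability at least $1-\alpha$,*
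$$|L_n^*-L^*|\le C\Lambda\sqrt{\frac{k+\log(1/\alpha)}n}.$$

The first assertion applies to the output of any solver, including one that stops at a local minimum.

**Remark 1.** The usual extension, which places every new object at $f_1(x)$, can fail. Let $\mu$ be uniform on $[0,1]$, with $\delta=1$ off the diagonal. Any deterministic function of the dissimilarities to the training objects sends almost all new objects to one position. Its stress is $1$, whereas $L^*\le1/2$.

For the stress, define the minimax excess risk and the worst-case training bias by
$$\operatorname{Risk}(n,k)=\sup_{\Omega,\delta}\,\inf_{\hat f}\,\sup_\mu\,\mathbb E\big[L(\hat f)-L^*\big],\qquad \operatorname{Bias}(n,k)=\sup_{\Omega,\delta,\mu}\big(L^*-\mathbb EL_n^*\big).$$
The infimum is over all methods that know $(\Omega,\delta)$ and see $n$ objects drawn from $\mu$.

**Corollary 2.** *For $k\ge1$ and $n\ge4$, both $\operatorname{Risk}(n,k)$ and $\operatorname{Bias}(n,k)$ are at most $C\min\{\sqrt{k/n},\,n^{-1/3}\}$.*

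**Theorem 3.** *For $k\ge1$ and $n\ge(2k)^C$, both $\operatorname{Risk}(n,k)$ and $\operatorname{Bias}(n,k)$ are at least $c\sqrt{k/n}$. This holds even if $\delta$ must satisfy the triangle inequality.*

**Remark 2.** By Corollary 2, the conclusion of Theorem 3 fails when $n\ll k^3$. A polynomial condition on $n$ is therefore necessary.

### 3.1 Three steps: replacement, comparison and averaging

Assume H. For a finite measure $P$ on $\Omega\times\mathcal Z$, let
$$\phi_P(x)=\min_{w\in\mathcal Z}\ell([(x,w)],P)$$
be the cost of placing $x$ optimally against $P$. Define
$$\Delta_t=\mathbb E\Big[\int\phi_{P_{t-1}}\,d\mu-\frac1n\sum_i\phi_{P_{t-1}}(X_i)\Big].$$

**Replacement step.** Each round exchanges some training mass for a fresh object. The loss rises only to the extent that fresh objects are harder to place than training objects.

**Proposition 4.** $\mathbb E\,\ell(P_n,P_n)\le\mathbb EL_n(z)+2\max_t\Delta_t+6\Lambda/n$.

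**Comparison step.** The functions $\phi_P$ have order $nk$ parameters. After a Gaussian comparison, the supremum over them separates into an average of suprema over one position each.

**Proposition 5.** $\Delta_t\le C\Lambda\sqrt{k/n}$ *for every $t$.*

**Averaging step.** A martingale bound transfers the loss of the fresh objects to the randomized rule.

**Proposition 6.** $\mathbb EL(\hat f)\le\mathbb E\,\ell(P_n,P_n)+4\Lambda/\sqrt n$.

### 3.2 The hard instance

The instance has three kinds of objects. *Anchors* fix a coordinate system on a sphere. They confine each *item* to a set of codewords. *Probes* reward the items of a class for choosing the same codeword. Identifying that codeword takes order $k$ observations per class.

Fix a small $\tau\in(0,1/10)$, to be chosen later. Constants written $K$ may depend on $\tau$, while $c,C$ do not. Assume $k\ge k_0(\tau)$ and $n\ge Ck$. Smaller dimensions are treated in Appendix A.7.

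**The code.** Gallager's low-density parity-check codes approach the Gilbert–Varshamov bound [Gal63]. Hence there are $\kappa>0$ and $D\ge2$, depending on $\tau$, such that for all large $k$ there is a binary linear code $\mathcal C\subset\{\pm1\}^k$ with these properties:

- its dimension is at least $\kappa k$;
- its minimum distance is at least $(1/2-\tau)k$;
- it is defined by at most $k$ checks $\prod_{i\in S}u_i=1$, each with $|S|\le D$.

Divisibility conditions on the length are removed by padding with constant coordinates.

Let $q=\lceil\log_2(1/\tau)\rceil$ and $m=\lfloor\kappa k/q\rfloor$. Choose disjoint blocks $I_1,\dots,I_m$ of $q$ coordinates inside an information set. Every assignment of signs to these blocks then extends to a codeword. Put
$$T=\lceil n/(\tau m)\rceil,\qquad\theta=T^{-1/2},\qquad\eta_1=\theta^{3/5},\qquad\eta_2=\theta^{19/20}.$$
Note that $K^{-1}\sqrt{k/n}\le\theta\le\sqrt{k/n}$.

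**The objects.** The space $\Omega$ is the disjoint union of the anchors $a\in\mathbb S$, the probes $\xi\in\{\pm1\}^T$, and the items $x=(r,j,b)$ with $r\le T$, $j\le m$ and $b\in\{\pm1\}^q$. We call $r$ the *class* of the item, $(r,j)$ its *cell*, and $b$ its *symbol*.

Let $O_1,\dots,O_T$ be independent Haar orthogonal matrices, and set
$$\mathcal S_x=\{O_ru/\sqrt k:\ u\in\mathcal C,\ u|_{I_j}=b\}\subset\mathbb S.$$
Lemma 12 gives functions $h_x:\mathbb S\to[-1,1]$ whose potentials $U_x(z)=-\int h_x(a)\|z-a\|\,\sigma(da)$ satisfy, on $\mathbb S$,
$$U_x\ge0,\qquad U_x=0\ \text{on }\mathcal S_x,\qquad U_x(z)\ge k^{-K}\ \text{if }\operatorname{dist}(z,\mathcal S_x)>\tau.\tag{2}$$

**The dissimilarity.** Let $\bar d=\iint\|a-a'\|\,d\sigma\,d\sigma\in[1,\sqrt2]$ and $\delta_0=2/\bar d$. Off the diagonal, define $\delta$ by the following table.

| Pair | $\delta-\delta_0$ |
|---|---|
| anchors $a,a'$ | $\eta_1\lVert a-a'\rVert$ |
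| item $x$, anchor $a$ | $\eta_2h_x(a)$ |
| item of class $r$, probe $\xi$ | $\xi_r/4$ |
| any other pair | $0$ |

Since $|\delta-\delta_0|\le1/4$ off the diagonal, the triangle inequality holds. Also $\delta\le3$. Dividing $\delta$ by $3$ divides all stress differences by $9$, so we work without rescaling.

**The distributions.** For an array $M=(M_{rj})$ of symbols, let $\mu_M$ give mass $1/3$ to each kind of object. It is uniform on the anchors, on the probes, and on the items $(r,j,M_{rj})$. We draw $M$ uniformly and independently of $O=(O_r)$.

Call a measure *diffuse* if it is obtained from some $\mu_M$ by making the symbol uniform in all but at most a $\tau$ fraction of the cells.

Write $d=\|Z-Z'\|$ for the distance between two independent placed objects. We use the reduced stress $\tilde L_\mu(f)=\mathbb E[d^2-2\delta d]$, which differs from $L(f)$ by a term independent of $f$. For a law $\nu$ of positions, put $J(\nu)=\mathbb E[d^2-2\delta_0d]$. Finally, let $L_0=J(\sigma)-\frac49\eta_1$.

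**Proposition 7.** *There is a universal $c_1>0$ such that*
$$\mathbb E_{O,M}\inf_f\tilde L_{\mu_M}(f)\le L_0-c_1\theta+C\theta^2.$$

**Proposition 8.** *For every $O$ and every diffuse $\bar\mu$,*
$$\inf_f\tilde L_{\bar\mu}(f)\ge L_0-C\sqrt\tau\,\theta-k^K\theta^{21/20}.$$

After $n$ observations, the posterior mean of $\mu_M$ is still diffuse. The gap between the two propositions then yields Theorem 3.

## 4. Rate analysis and further related work

One can discretize $B$ and apply subsampling theorems for large alphabets [BHHS11, BCC26]. This gives sample bounds for the optimal value that are polynomial in $k$ and $1/\varepsilon$. Theorem 1 gives $Ck/\varepsilon^2$, together with a rule computed from the sample. Theorem 3 shows that neither exponent can be lowered. In particular, the training bias of stress MDS has no dimension-free bound of order $n^{-1/2}$.

Stress minimization is also a Gromov–Wasserstein problem whose target marginal is free. When both marginals are prescribed, the exponent of convergence deteriorates with the dimension [LOW26]. In our problem the exponent stays $1/2$ for every fixed $k$, and the dimension of the data plays no role.

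For contrastive learning from labeled triples, the sample complexity grows with the number of objects in the domain [AAE24]. Our bound does not, because a rule may read the dissimilarities between a new object and the sampled ones.

## 5. Illustrative examples

Suppose that $\mathsf D(z,z')=\|\psi(z)-\psi(z')\|^2\le\|z-z'\|$ on $B$. Normalize $\psi(0)=0$ and put $g_\pm=(1\pm\|\psi\|^2)/2$. Then
$$\mathsf D(z,z')=2g_+(z)g_+(z')-2g_-(z)g_-(z')-2\langle\psi(z),\psi(z')\rangle .$$
All three maps meet the conditions in H. So a term $A(x,x')\mathsf D(z,z')$ contributes at most $6\sup|A|$ to $\Lambda$.

### 5.1 Weighted stress and landmarks

By (1), both $\|z-z'\|$ and $\|z-z'\|^2/2$ have this form. For symmetric weights $\omega\in[0,1]$, the loss $\omega(x,x')(\|z-z'\|-\delta(x,x'))^2$ therefore satisfies H with $\Lambda\le1+12+12$.

Now take $\omega=1$ and $\mu$ uniform on $N$ objects. Theorem 1 embeds all of them with expected excess stress $\varepsilon$, after solving one instance of size $O(k/\varepsilon^2)$ and reading $O(Nk/\varepsilon^2)$ dissimilarities.

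### 5.2 Neighbor embeddings

Consider the attraction–repulsion loss at scale $R$,
$$p(x,x')\log(1+R^2\|z-z'\|^2)+\frac{\lambda}{1+R^2\|z-z'\|^2},$$
where the affinity $p$ is a fixed bounded symmetric function. With $s=R\|z-z'\|$, both $\log(1+s^2)$ and $s^2/(1+s^2)$ are squared Hilbert distances [Sch38], and both are at most $s$. Hence H holds with $\Lambda\le\lambda+6R(\sup|p|+\lambda)$.

### 5.3 Inner product losses

On $B$ we have $\|z^{\otimes p}-z'^{\otimes p}\|^2\le2p\|z-z'\|$. So $\sum_{p\ge0}A_p(x,x')\langle z,z'\rangle^p$ satisfies H with $\Lambda\le\sup|A_0|+2\sum_pp\sup|A_p|$. This covers the squared error of a Gram matrix and contrastive losses with exponential repulsion.

## 6. Conclusion

Stress MDS overfits by order $\sqrt{k/n}$ in the worst case, and this is also the minimax rate for learning an embedding of the population. The replacement procedure attains it.

We have not optimized the power of $k$ in Theorem 3. For dimensions beyond that range, we do not know whether Corollary 2 is sharp. Our results also do not cover affinities whose bandwidth is tuned on the sample, as in t-SNE with fixed perplexity.

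## References

[AAE24] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.

[AFKK03] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

[BCC26] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

[Ben03] Y. Bengio et al. Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. NIPS, 2003.

[BFN19] Y. Bartal, N. Fandina, O. Neiman. Dimensionality reduction: theoretical perspective on practical measures. NeurIPS, 2019.

[BHHS11] B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. SODA, 2011.

[BK26] I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205.

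[BLRS94] A. Buja, B. Logan, J. Reeds, L. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.*, 1994.

[BM02] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[BW26] X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.

[DHK21] E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, J. Urschel. Multidimensional scaling: approximation and complexity. ICML, 2021.

[dL77] J. de Leeuw. Applications of convex analysis to multidimensional scaling. In *Recent Developments in Statistics*, 1977.

[DX13] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NIPS, 2016.

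[Gal63] R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[He26] S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.

[KG00] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.

[Kru64] J. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 1964.

[LOW26] P. K. Leung, R. Okada, S. L.-H. Wong. The rate of convergence of empirical $(p,q)$-Gromov–Wasserstein distances. arXiv:2611.26499.

[Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[MP24] R. Murray, A. Pickarski. On probabilistic embeddings in optimal dimension reduction. Preprint, 2024.

[MS08] C. Mathieu, W. Schudy. Yet another algorithm for dense Max Cut: go greedy. SODA, 2008.

[Sch38] I. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

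[SR13] G. Székely, M. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.

[TP24] M. Trosset, C. Priebe. Continuous multidimensional scaling. arXiv:2402.04436.

## Appendix A. Proofs

In A.1–A.3, let $\mathcal F_t$ be generated by the training sample and $Y_1,\dots,Y_t$. Then $\pi_t=\mu\otimes f_t$ is the conditional law of $V_t$ given $\mathcal F_{t-1}$. Under H we have $|\ell|\le\Lambda$.

### A.1 Proof of Proposition 4

Since $P_t-P_{t-1}=([V_t]-P_0)/n$,
$$\ell(P_t,P_t)-\ell(P_{t-1},P_{t-1})\le\frac2n\,\ell([V_t]-P_0,P_{t-1})+\frac{4\Lambda}{n^2}.$$
By the definitions of $f_t$ and $\phi$,
$$\mathbb E\big[\ell([V_t],P_{t-1})\mid\mathcal F_{t-1}\big]=\int\phi_{P_{t-1}}d\mu,\qquad \ell(P_0,P_{t-1})\ge\frac1n\sum_i\phi_{P_{t-1}}(X_i).$$
Take expectations, sum over $t$, and use $\ell(P_0,P_0)\le L_n(z)+2\Lambda/n$. ∎

### A.2 Proof of Proposition 5

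Draw an independent sample $X_1',\dots,X_n'$. List all the $X_i$, $X_i'$ and $Y_i$ as $y_1,\dots,y_{3n}$, and let
$$\mathcal P=\Big\{\sum_{s=1}^{3n}a_s[(y_s,w_s)]:\ 0\le a_s\le\tfrac1n,\ w_s\in\mathcal Z\Big\}.$$
The measure $P_{t-1}$ belongs to $\mathcal P$ and is independent of $X'$. The class $\mathcal P$ is unchanged when $X_i$ and $X_i'$ are swapped. Hence, for independent uniform signs $\epsilon_i$,
$$\Delta_t\le\frac1n\,\mathbb E\sup_{P\in\mathcal P}\sum_i\epsilon_i\big(\phi_P(X_i')-\phi_P(X_i)\big).$$
Replacing signs by standard Gaussians $g_i$ costs a factor $\sqrt{\pi/2}$. It therefore suffices to show, for fixed points $x_i$ and $y_s$, that
$$\mathbb E\sup_{P\in\mathcal P}\sum_{i=1}^ng_i\phi_P(x_i)\le C\Lambda\sqrt{kn}.\tag{3}$$
By continuity, we may restrict to a countable dense set of parameters.

Put $\lambda_j=\sup|A_j|$, dropping the terms with $\lambda_j=0$. Let $F_{ij}(P)=\sum_sa_sA_j(x_i,y_s)\psi_j(w_s)$. Then $\phi_P(x_i)=\min_w\sum_j\langle\psi_j(w),F_{ij}(P)\rangle$. For $P,Q\in\mathcal P$, Cauchy–Schwarz gives
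$$|\phi_P(x_i)-\phi_Q(x_i)|^2\le\Big(\sum_j\|F_{ij}(P)-F_{ij}(Q)\|\Big)^2\le\sum_j\frac\Lambda{\lambda_j}\|F_{ij}(P)-F_{ij}(Q)\|^2 .$$
Let $\mathcal W_{ij}$ be independent isonormal Gaussian processes on the corresponding Hilbert spaces. By the Sudakov–Fernique inequality, the left side of (3) is at most
$$\mathbb E\sup_P\sum_{i,j}\sqrt{\Lambda/\lambda_j}\;\mathcal W_{ij}(F_{ij}(P))\le\frac1n\sum_{s=1}^{3n}\mathbb E\sup_{w\in\mathcal Z}|G_s(w)|,$$
where
$$G_s(w)=\sum_{i,j}\sqrt{\Lambda/\lambda_j}\,A_j(x_i,y_s)\,\mathcal W_{ij}(\psi_j(w)).$$
Each $G_s$ is a centered Gaussian process with
$$\mathbb EG_s(w)^2\le n\Lambda^2,\qquad \mathbb E(G_s(w)-G_s(\tilde w))^2\le n\Lambda^2\|w-\tilde w\|.$$
In the metric $\|w-\tilde w\|^{1/2}$, the set $\mathcal Z$ is covered by $(1+2/\rho^2)^k$ balls of radius $\rho$. Dudley's bound gives
$$\mathbb E\sup_w|G_s(w)|\le C\Lambda\sqrt n\Big(1+\int_0^{2}\sqrt{k\log(1+2/\rho^2)}\,d\rho\Big)\le C\Lambda\sqrt{kn}.$$
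This proves (3). ∎

### A.3 Proof of Proposition 6

We have $L(\hat f)=n^{-2}\sum_{s,t}\ell(\pi_s,\pi_t)$. For $s<t$, conditioning gives $\mathbb E\ell(V_s,V_t)=\mathbb E\ell([V_s],\pi_t)$. With $N_t=\sum_{s<t}(\pi_s-[V_s])$, it follows that
$$\mathbb EL(\hat f)-\mathbb E\ell(P_n,P_n)\le\frac{2\Lambda}n+\frac2{n^2}\sum_t\mathbb E\,\ell(N_t,\pi_t).$$
The first marginal of $\pi_t$ is $\mu$, so
$$|\ell(N_t,\pi_t)|\le\int\sum_j\Big\|\int A_j(x,y)\psi_j(w)\,N_t(dx,dw)\Big\|\,\mu(dy).$$
For fixed $j$ and $y$, the inner integral is a sum of fewer than $n$ Hilbert-valued martingale differences. Each has second moment at most $\lambda_j^2$. Hence $\mathbb E|\ell(N_t,\pi_t)|\le\Lambda\sqrt n$, which proves the claim. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

Propositions 4–6 give the first assertion of Theorem 1. Placing the training objects independently according to any rule shows that $\mathbb EL_n^*\le L^*$. For a minimizing $z$ we therefore have
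$$\mathbb EL_n^*\le L^*\le\mathbb EL(\hat f)\le\mathbb EL_n^*+C\Lambda\sqrt{k/n}.$$
Changing one $X_i$ changes $L_n^*$ by at most $4\Lambda/n$. McDiarmid's inequality gives the tail bound.

For the stress, Lemma 9 and Section 5.1 now give the bounds $C\sqrt{k/n}$ in Corollary 2. For the risk, we use half of the sample for training and half as fresh objects.

The remaining bound uses a random projection, as in [BFN19]. Let $k'\le k$, and let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^{k'}$. Apply a $k'\times k$ standard Gaussian matrix, divided by $\mathbb E\chi$, to positions in $B$.

Each distance is multiplied by a variable of mean $1$ and variance at most $\pi/(2k')$, because $\operatorname{Var}\chi\le1$ and $(\mathbb E\chi)^2\ge2k'/\pi$. So the expected stress rises by at most $C/k'$. Thus both $L^*$ and $L_n^*$ change by at most $C/k'$ between dimensions $k$ and $k'$. If $k>n^{1/3}$, work in dimension $k'=\lceil n^{1/3}\rceil$. The total error is $C(\sqrt{k'/n}+1/k')\le Cn^{-1/3}$. ∎

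### A.5 Proof of Proposition 7

Under $\mu_M$ or a diffuse measure, two independent objects coincide with probability at most $\theta^2$. So for a rule with positions of norm at most $3$ and position law $\nu$,
$$\tilde L(f)=J(\nu)-\tfrac29\eta_1\Gamma_1-\tfrac49\eta_2\Gamma_2-\tfrac19\Gamma_3+O(\theta^2).\tag{4}$$
Here
$$\Gamma_1=\mathbb E[\|a-a'\|\,d],\qquad\Gamma_2=\mathbb E[h_x(a)\,d],\qquad\Gamma_3=\mathbb E[\xi_r\,d],$$
conditionally on the pair being anchor–anchor, item–anchor and item–probe respectively.

Choose a codeword $u_r$ with blocks $M_{r1},\dots,M_{rm}$. Given $M$, the vectors $O_ru_r/\sqrt k$ are independent and uniform on $\mathbb S$. Multiplying them by independent $\chi_k$ variables, we can write them as $\Phi(G_r)$, where $\Phi(g)=g/\|g\|$ and the $G_r$ are independent standard Gaussian vectors. Use the following placement:

- an anchor $a$ goes to $a$;
- an item of class $r$ goes to $\Phi(G_r)$;
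- a probe $\xi$ goes to $\Phi(-\theta\sum_r\xi_rG_r)$.

Then $\Gamma_1=2$, and $\Gamma_2=0$ by (2).

Let $g,\tilde g$ be jointly Gaussian standard vectors with cross-covariance $sI$. For a bounded Hilbert-valued $\psi$ on $\mathbb S$, the Hermite expansion gives
$$\mathbb E\|\psi(\Phi(g))-\psi(\Phi(\tilde g))\|^2=2\sum_{p\ge1}\alpha_p(1-s^p).\tag{5}$$
Here $\alpha_p\ge0$ is the squared norm of the degree $p$ component of $\psi\circ\Phi$. Every pair of positions in our placement has this form, with the following correlation.

| Pair | $s$ |
|---|---|
| any pair containing an anchor | $0$ |
| two items | $1$ with probability $\theta^2$, otherwise $0$ |
| item and probe | $-\theta\xi_r$ |
| two probes | $\langle\xi,\xi'\rangle/T$ |

In every case $|\mathbb Es^p|\le\theta^2$ for all $p\ge1$. Applying (5) to the identity map and to $\beta$ gives $\mathbb EJ(\nu)\le J(\sigma)+C\theta^2$. With $\psi=\beta$ we also obtain
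$$\mathbb E\Gamma_3=2\sum_{p\text{ odd}}\alpha_p\theta^p\ge2\alpha_1\theta .$$

It remains to bound $\alpha_1$. On $\mathbb S$, the binomial series gives
$$\sqrt2-\|z-z'\|=\sqrt2\sum_{p\ge1}b_p\langle z,z'\rangle^p,\qquad b_p>0,\quad b_1=\tfrac12,\quad\sum_pb_p=1.\tag{6}$$
Each summand is a positive definite kernel, so it contributes nonnegatively to the coefficient of $s$ in the expectation of (6). Keeping only $p=1$,
$$2\alpha_1\ge\frac1{\sqrt2}\big\|\mathbb E\,\Phi(g)g^{\top}\big\|_F^2=\frac{(\mathbb E\|g\|)^2}{\sqrt2\,k}\ge\frac{\sqrt2}\pi .$$
Substituting in (4) proves the proposition with $c_1=\sqrt2/(9\pi)$. ∎

### A.6 Proof of Proposition 8

By Lemma 9, we may assume $\mathbb EZ=0$ and $\|Z\|\le3$. Let $W=Z/\|Z\|$, choosing any unit vector if $Z=0$. Put $\zeta^2=\mathbb E\|Z-W\|^2\le4$. Lemma 10 gives $J(\nu)\ge J(\sigma)+\zeta^2/5$.

**Passing to the sphere.** Let $F$ be a Hilbert-valued function of a placed item, and $F'$ a function of an independent placed probe. The signs $\xi_r$ are orthonormal, so Cauchy–Schwarz gives
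$$\big|\mathbb E\,\xi_r\langle F,F'\rangle\big|\le\theta\Big(\frac1T\sum_r\|\mathbb E[F\mid r]\|^2\Big)^{1/2}\big(\mathbb E\|F'\|^2\big)^{1/2}.\tag{7}$$
Write $\|z-z'\|=\|z\|+\|z'\|-2\langle\beta(z),\beta(z')\rangle$, and note that $\mathbb E\|\beta(Z)-\beta(W)\|^2\le\zeta$. By (7), replacing $Z$ by $W$ changes $\Gamma_3$ by at most $C\theta\sqrt\zeta$. By the triangle inequality, it changes $\Gamma_1$ and $\Gamma_2$ by at most $C\zeta$. We now evaluate these three terms at $W$.

**Anchors.** Let $s^2=\mathbb E(\|W-W'\|-\|a-a'\|)^2$, taken over pairs of anchors. Since $\mathbb E\|W-W'\|^2\le2=\mathbb E\|a-a'\|^2$,
$$\Gamma_1\le2-s^2/2 .$$
By Lemma 11, after an orthogonal transformation of all positions, the anchors satisfy $\mathbb E\|W-a\|^2\le4\sqrt k\,s$. This transformation does not change the stress.

**Items.** Let $p$ be the probability that a placed item $x$ has $\operatorname{dist}(W,\mathcal S_x)>\tau$. Move each anchor from $W$ to $a$, and use $|h_x|\le1$ and (2). This gives
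$$\Gamma_2\le-k^{-K}p+2k^{1/4}\sqrt s .$$

**Probes.** By (6), we can write $\sqrt2-\|z-z'\|=\langle\varphi(z),\varphi(z')\rangle$ on $\mathbb S$, with $\|\varphi\|^2=\sqrt2$. Let $W_1,W_2$ be the positions of two items drawn and placed independently from one uniformly chosen cell. Jensen's inequality gives
$$\frac1T\sum_r\|\mathbb E[\varphi(W)\mid r]\|^2\le\mathbb E\big[\sqrt2-\|W_1-W_2\|\big].$$
Outside an event of probability at most $\tau+2^{-q}+2p$, the two items have different symbols and both lie within $\tau$ of their sets $\mathcal S_x$. They are then close to distinct codewords under the same rotation, so
$$\|W_1-W_2\|\ge\sqrt{2-4\tau}-2\tau\ge\sqrt2-5\tau .$$
The last expectation is therefore at most $C(\tau+p)$. Since $\mathbb E\xi_r=0$, inequality (7) gives $\Gamma_3\le C\theta(\sqrt\tau+\sqrt p)$.

**Combining the bounds.** By (4),
$$\begin{aligned}\tilde L_{\bar\mu}(f)-L_0\ge{}&\Big[\tfrac15\zeta^2-C\eta_1\zeta-C\theta\sqrt\zeta\Big]+\Big[\tfrac19\eta_1s^2-C\eta_2k^{1/4}\sqrt s\Big]\\&+\Big[\tfrac49\eta_2k^{-K}p-C\theta\sqrt p\Big]-C\sqrt\tau\,\theta-C\theta^2 .\end{aligned}$$
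Minimize over $\zeta,s,p\ge0$. The three brackets are bounded below, respectively, by
$$-C(\eta_1^2+\theta^{4/3})\ge-C\theta^{6/5},\qquad -Ck^{1/3}\eta_2^{4/3}\eta_1^{-1/3}=-Ck^{1/3}\theta^{16/15},\qquad -Ck^K\theta^2/\eta_2=-Ck^K\theta^{21/20}.$$
Enlarging $K$ finishes the proof. ∎

### A.7 Proof of Theorem 3

**The risk for $k\ge k_0$.** Fix $O$ for which the bound of Proposition 7 holds on average over $M$. A sample from $\mu_M$ visits at most $n\le\tau Tm$ cells. Given the sample, the symbols of the other cells are independent and uniform. So the posterior mean $\bar\mu$ of $\mu_M$ is diffuse. Moreover, the posterior mean of $\mu_M\otimes\mu_M$ agrees with $\bar\mu\otimes\bar\mu$ except on pairs of items from the same cell.

Let $f$ be the learner's rule, and let $v=\mathbb E\|Z-\mathbb EZ\|^2$ under $\bar\mu$. If $v=\infty$, the posterior risk is infinite, so assume $v<\infty$. Same-cell pairs contribute at most $2\theta^2v$ to $\tilde L_{\bar\mu}(f)$, and at least $-9\theta^2$ to $\tilde L_{\mu_M}(f)$. Also $d^2-2\delta d\ge d^2/2-18$, which gives $v\le\tilde L_{\bar\mu}(f)+18$. Since $\inf\tilde L_{\bar\mu}\le0$,
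$$\mathbb E\big[\tilde L_{\mu_M}(f)\mid\text{sample},f\big]\ge(1-2\theta^2)\tilde L_{\bar\mu}(f)-45\theta^2\ge\inf\tilde L_{\bar\mu}-45\theta^2 .$$
By Propositions 7 and 8, the excess risk averaged over $M$ is at least
$$(c_1-C\sqrt\tau)\,\theta-k^K\theta^{21/20}.\tag{8}$$

**The bias for $k\ge k_0$.** Let $\mu_0$ be the diffuse measure in which every symbol is uniform. To sample from $\mu_0$, draw $M$, sample from $\mu_M$, and then redraw the symbol of each item whose cell appeared earlier. An item is redrawn with probability at most $\tau$, independently of $O$ and of the Gaussian radii in A.5.

Place the sample as in A.5, with one change. A redrawn item $x=(r,j,b)$ goes to $O_ru/\sqrt k\in\mathcal S_x$, where $u$ is a codeword determined by $(j,b)$. We bound the effect of this change on each kind of pair.

- For an item and an anchor, or two items of different classes, the expected reduced stress is unchanged.
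- Two items have the same class with probability $\theta^2$, so these pairs contribute $O(\theta^2)$.
- For an item of class $r$ and a probe at $\Phi(g)$, form $\tilde g$ by replacing $G_r$ with an independent copy. Then
$$\mathbb E\|\Phi(g)-\Phi(\tilde g)\|\le2\big(\mathbb E\|g-\tilde g\|^2\big)^{1/2}\big(\mathbb E\|g\|^{-2}\big)^{1/2}\le C\theta .$$
The point $\Phi(\tilde g)$ is uniform and independent of $(O_r,\xi)$. With the probe at that point, the expected loss does not depend on the item's position on $\mathbb S$. So moving the item changes the original expected loss by at most $C\theta$.

The expected reduced training stress is thus at most $L_0-c_1\theta+C\tau\theta+C\theta^2$. This holds on average over $O$, and hence for some $O$. By Proposition 8, the bias under $\mu_0$ is also at least (8).

Now fix $\tau$ so that $C\sqrt\tau\le c_1/4$ in both cases. Then $K$ and $k_0$ are universal. Since $\theta\le\sqrt{k/n}$, the last term of (8) is at most $c_1\theta/4$ when $n\ge(2k)^C$. Both lower bounds are then at least $c_1\theta/2\ge c\sqrt{k/n}$.

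**The dimensions $k<k_0$.** There are finitely many, so constants may depend on $k$, and we choose $\tau$ afresh. Take $m=1$, $\eta_1=\eta_2=0$ and $\delta_0=1$. Give each probe an independent sign $\xi_{r,b}$ for every class and symbol, and use $\xi_{r,b}/4$ in the definition of $\delta$.

By Lemma 9 and weak compactness, $J$ has a minimizer $\nu_*$ supported in $B$. It is not a point mass, because a two-point law can have $J<0$. Choose a Borel set $E$ with $0<\nu_*(E)<1$. Choose also a map $\Phi$ that pushes the standard Gaussian law to $\nu_*$ and for which $\Phi^{-1}(E)$ is a half-space $\{g_1>t\}$. The signed measure $\mathbb E[g_1;\Phi(g)\in\cdot\,]$ is nonzero and has mass zero. Therefore
$$\alpha_1\ge\|\mathbb E\,g_1\beta(\Phi(g))\|^2>0 .$$

Let the anchors be standard Gaussian vectors, placed by $\Phi$. Place class $r$ at $\Phi(G_r)$ and probes at $\Phi(-\theta\sum_r\xi_{r,M_{r1}}G_r)$. The computation in A.5 gives expected reduced stress at most $J(\nu_*)-\frac29\alpha_1\theta+C\theta^2$.

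Under a diffuse measure, the conditional probabilities of the items have squares summing to at most $2\tau\theta^2$. The Cauchy–Schwarz argument for (7), now with the signs $\xi_{r,b}$, gives $|\Gamma_3|\le C\sqrt\tau\,\theta$ for positions of norm at most $3$. Hence
$$\inf\tilde L_{\bar\mu}\ge J(\nu_*)-C\sqrt\tau\,\theta-C\theta^2 .$$

The posterior argument applies unchanged. For the bias, leave redrawn items at $\Phi(G_r)$. This preserves the contribution of $J$ and loses at most a $\tau$ fraction of $\mathbb E\Gamma_3$. For small $\tau$ and large $n$, both lower bounds are at least $c/\sqrt n$. ∎

## Appendix B. Additional lemmas

The first lemma uses the Guttman transform [dL77].

**Lemma 9.** *If $0\le\delta\le R$, every rule or finite configuration can be replaced by a centered one with positions of norm at most $R$ and no larger stress. If $\Omega$ is standard Borel, deterministic maps have the same infimum as rules.*

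*Proof.* We may assume that the stress is finite. Let $e=(Z-Z')/\|Z-Z'\|$, with $e=0$ when $Z=Z'$. Set $Z^+=\mathbb E[\delta(X,X')e\mid X,Z]$. Then $\|Z^+\|\le R$ and $\mathbb EZ^+=0$.

Let $W$ be a square-integrable function of $(X,Z)$. Since $\|W-W'\|\ge\langle e,W-W'\rangle$,
$$\mathbb E\big[\|W-W'\|^2-2\delta\|W-W'\|\big]\le2\,\mathbb E\|W-\mathbb EW\|^2-4\,\mathbb E\langle Z^+,W\rangle .$$
Equality holds at $W=Z$, and the right side is minimized at $W=Z^+$. This proves the claim for rules. For a configuration, apply it to the uniform law on the indices.

For the second claim, write a bounded rule as $F(x,\omega)$ with $\omega$ uniform on $[0,1]$. Take refining finite partitions that separate the points of $\Omega$. Give each part of a partition its own independent value of $\omega$.

For objects in different parts, the resulting deterministic map has the same expected loss as the rule. On the diagonal its loss is zero. The mass of the remaining pairs tends to zero as the partition is refined. ∎

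**Lemma 10.** *For all large $k$, with $\delta_0=2/\bar d$, every centered law $\nu$ with finite second moment satisfies*
$$J(\nu)\ge J(\sigma)+\tfrac15\int(\|z\|-1)^2\,\nu(dz).$$

*Proof.* Fix $e\in\mathbb S$. Let $a\sim\sigma$, $R=\|e-a\|$ and $V(t)=\mathbb E\|te-a\|$. By (1), $\iint\|z-z'\|\,d(\nu-\sigma)\,d(\nu-\sigma)\le0$. Since $J(\sigma)=-2$, this gives
$$J(\nu)-J(\sigma)\ge\int\big(2\|z\|^2-4\delta_0V(\|z\|)+6\big)\,\nu(dz).$$
For $t\ge0$, put $\gamma=\sqrt{(1+t^2)/2}$. We have $\|te-a\|^2=(t-1)^2+tR^2$ and $t=\gamma^2-(t-1)^2/2$. The inequality $\sqrt y\le y/(2\gamma R)+\gamma R/2$ therefore yields
$$V(t)\le\gamma\bar d+\frac{(t-1)^2}{2\gamma}\Big(\mathbb ER^{-1}-\frac{\bar d}2\Big).$$
Consequently,
$$2t^2-4\delta_0V(t)+6\ge4(\gamma-1)^2-\frac{(t-1)^2}\gamma\Big(\frac{4\,\mathbb ER^{-1}}{\bar d}-2\Big).$$
As $k\to\infty$, $R\to\sqrt2$ in probability, and $\mathbb ER^{-2}=(k-2)/(2k-6)$ stays bounded. So the last bracket tends to zero. Finally, $\gamma\ge1/\sqrt2$ and
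$$|\gamma-1|=\frac{|t^2-1|}{2(\gamma+1)}\ge\frac{|t-1|}4 .$$
These bounds give the claim for large $k$. ∎

**Lemma 11.** *Let $(a,W)$ be a random pair of unit vectors with $a\sim\sigma$, and let $s^2=\mathbb E(\|W-W'\|-\|a-a'\|)^2$. Then some orthogonal matrix $Q$ satisfies $\mathbb E\|QW-a\|^2\le4\sqrt k\,s$.*

*Proof.* Put $N=\mathbb EWa^\top$ and $\Sigma=\mathbb EWW^\top$, and let $t_1,\dots,t_k$ be the singular values of $kN$. The second moment matrix of $W-kNa$ is $\Sigma-kNN^\top$, so $\Sigma\succeq kNN^\top$. Hence
$$4s^2\ge\mathbb E\big(\langle W,W'\rangle-\langle a,a'\rangle\big)^2=\|\Sigma\|_F^2-2\|N\|_F^2+\frac1k\ge\frac1{k^2}\sum_i(t_i^2-1)^2 .$$
It follows that
$$\min_Q\mathbb E\|QW-a\|^2=\frac2k\sum_i(1-t_i)\le\frac2k\sum_i|1-t_i^2|\le4\sqrt k\,s.\qquad∎$$

**Lemma 12.** *There are functions $h_x:\mathbb S\to[-1,1]$ satisfying (2).*

*Proof.* For $x=(r,j,b)$ and $z\in\mathbb S$, write $u=\sqrt k\,O_r^\top z$ and define
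$$p_x(z)=\sum_i(u_i^2-1)^2+\sum_{\text{checks }S}\Big(\prod_{i\in S}u_i-1\Big)^2+\sum_{i\in I_j}(u_i-b_i)^2 .$$
This polynomial has degree at most $2D$. It takes values in $[0,k^K]$ on $\mathbb S$ and vanishes on $\mathcal S_x$. If $p_x(z)<\tau^2$, then $\operatorname{sign}(u)$ satisfies every check, has block $b$, and lies within $\tau$ of $u$. Thus $p_x(z)\ge\tau^2$ whenever $\operatorname{dist}(z,\mathcal S_x)>\tau$.

By the Funk–Hecke formula [DX13], the operator with kernel $\|z-a\|$ acts as a scalar on spherical harmonics of each degree $l$. For $l=0$ the scalar is $\bar d\ge1$. For $l\ge1$, all kernels in the series (6) are positive definite, and $\langle z,a\rangle^l$ has eigenvalue
$$\frac{l!}{k(k+2)\cdots(k+2l-2)}$$
in degree $l$. So the scalar has absolute value at least $k^{-K}$ for all $l\le2D$.

Hence $-p_x(z)=\int h(a)\|z-a\|\,\sigma(da)$ for a polynomial $h$ of degree at most $2D$ with $\|h\|_{L^2(\sigma)}\le k^K$. The addition theorem [DX13] gives
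$$\|h\|_\infty\le(k+1)^D\|h\|_{L^2(\sigma)}\le k^{K'},$$
where $K'$ depends only on $\tau$. Take $h_x=k^{-K'}h$. Then $U_x=k^{-K'}p_x$, which satisfies (2). ∎
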